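# Constant-Gain Consensus of At Most Critically Unstable Multiagent Systems under Unknown Asynchronous Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines when one constant gain brings identical linear agents to consensus from sampled relative states, if the sampling sequence is known only to belong to a given class. The class may be any closed, shift-invariant family with bounded intervals that contains a sequence of finite rate. On undirected graphs, a gain exists for every range of Laplacian eigenvalues if and only if the agents are stabilizable, have no exponentially unstable mode, and no sequence in the class is pathological. For agents without exponentially unstable modes, knowing all sampling times in advance therefore does not enlarge the set of solvable problems. The same gain serves any number of agents. It allows one clock per agent on a fixed connected graph, or one clock per link on jointly connected graphs with a sufficient dwell time. For single-input agents with largest undamped frequency $\omega$ and arbitrary intervals up to $\bar h$, the sampling condition is exactly $\omega\bar h<\pi$. Finally, stabilizable agents admit a gain on every directed graph with a spanning tree, for all intervals up to $\bar h$, exactly when they have no nonzero eigenvalue in the closed right half plane.

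## 1 Introduction

Agents in a network usually measure each other at isolated times and hold the result until the next measurement. Packet losses, energy saving and independent clocks make these times irregular and unknown to the designer. A basic question is which sampling patterns a simple distributed controller can tolerate.

For general linear agents, sufficient bounds on the sampling intervals are available under synchronous [2] and asynchronous [3] sampling. A gain that varies with the next interval can be used if that interval is known [4]. Jointly connected graphs are treated under continuous communication in [5, 6]. For harmonic oscillators, exact conditions are known under periodic sampling [7, 8].

Two works are especially close to this one. Sevim and Goren-Sumer [1] prove that double integrators admit a constant gain for every sampling bound and every range of Laplacian eigenvalues. Their graphs are undirected and connected, and their agents share a clock. For general dynamics they give only a sufficient test, and they leave directed graphs and asynchronous measurements open. Wang et al. [9] treat all stabilizable agents that are *at most critically unstable*, meaning that no eigenvalue has positive real part. On undirected graphs their delay tolerance depends only on the agent. However, their delay is constant and common to all links, so it does not model sampling.

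In this work we obtain necessary and sufficient conditions for general linear agents and for every sampling class in the sense of Definition 1.

- A constant gain exists for every eigenvalue range of undirected graphs exactly when the agent is at most critically unstable and can be driven to zero along each sampling sequence by inputs chosen with full knowledge of that sequence (Theorem 3). The gain then also handles agent clocks on fixed connected graphs, and link clocks on jointly connected graphs with a dwell time. The dwell time depends only on the agent and the class. The guaranteed rate is proportional to the Laplacian eigenratio.
- For stabilizable, at most critically unstable agents, the limit on arbitrary sampling intervals is exactly $\pi/\omega$ with one input. It is exactly $2\pi/\omega$ with several inputs in general position (Theorem 4). Suitable classes with much longer intervals are also feasible.
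- A stabilizable agent can be handled on all directed graphs with a spanning tree, for all intervals up to a given bound, exactly when it has no nonzero eigenvalue in the closed right half plane (Theorem 5). Changing topology and fully asynchronous measurements are then allowed, with a gain that depends on the number of agents. For double integrators this answers both questions of [1], for relative measurements.

The main tool is Lemma 5. It shows that one fixed matrix makes sample-and-hold strictly dissipative on average, simultaneously for all sequences of a class without pathological sequences. Its starting points are the damping effect of delayed or sampled position feedback [7, 10] and the passivity of the hold error [11]. We combine it with standard low-gain scaling [12] and a Riccati design [13]. We are not aware of an earlier version of the resulting equivalence, even for a single plant.

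Section 2 collects definitions and auxiliary results. Section 3 formulates and reduces the problem. Section 4 proves the main results, Section 5 gives examples, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, $X^+$ for the pseudoinverse, and $\mathrm i=\sqrt{-1}$. A matrix is Schur if its spectral radius is less than one. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Preliminaries

### 2.1 Graph Theory

A graph on $N\ge2$ nodes is given by a nonnegative matrix $W=(w_{ij})$ with zero diagonal. Agent $i$ receives information from agent $j$ when $w_{ij}>0$. The graph has a spanning tree if information from some node can reach all others. It is undirected if $W=W^T$; such graphs are called balanced in [1].

The Laplacian is $L=\operatorname{diag}(W\mathbf 1)-W$. Let the columns of $\bar M$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\bar L=\bar M^TL\bar M$. Then $\bar M^TL=\bar L\bar M^T$, and $\bar L$ has the eigenvalues of $L$ with one zero removed. The disagreement of a stacked state $x$ is
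$$\operatorname{dis}(x):=|(\bar M^T\otimes I)x|.$$

### 2.2 Nonuniformly Sampled Systems

A *schedule* is an increasing sequence $\tau=\{t_k\}_{k\in\mathbb Z}$ with $t_k\to\pm\infty$ as $k\to\pm\infty$. We put $h_k=t_{k+1}-t_k$, and $[t]_\tau=t_k$ for $t\in[t_k,t_{k+1})$.

**Definition 1.** A set $\mathcal T$ of schedules is a *sampling class* if the following hold.

1. All intervals of all its schedules are at most some $\bar h$, and at least one schedule has $\limsup_{k\to\infty}t_k/k>0$.
2. It is invariant under time translations.
3. If $\tau_q\in\mathcal T$, $\tau$ is a schedule, and $\operatorname{dist}(t,\tau_q)\to\operatorname{dist}(t,\tau)$ for every $t$, then $\tau\in\mathcal T$.

Let $H\subset(0,\infty)$ be nonempty with $H\cup\{0\}$ compact. The schedules with all $h_k\in H$ form a sampling class $\mathcal T(H)$, because each interval of a limit schedule is a limit of intervals. The usual model of nonuniform sampling is $\mathcal T((0,\bar h])$.

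Another example is the *average-rate class*, defined for fixed $0<\underline h\le h_a$ and $T_0\ge0$ by
$$h_k\ge\underline h,\qquad t_{k+j}-t_k\le jh_a+T_0\qquad(k\in\mathbb Z,\ j\ge1).$$

Consider the system
$$\dot x=Ax+Bu,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}.\tag{1}$$
An input is *held along* $\tau$ if it is constant on each $[t_k,t_{k+1})$. The held input $u(t)=-\lambda Kx([t]_\tau)$ gives $x(t_{k+1})=S(h_k,\lambda)x(t_k)$, where
$$S(h,\lambda)=F(h)-\lambda G(h)K,\qquad F(h)=e^{Ah},\qquad G(h)=\int_0^he^{As}B\,ds.$$

Let $\mathcal W$ be the space of real vectors in the span of the eigenvectors of $A^T$ with nonzero imaginary eigenvalues. For $v\in\mathcal W$, put
$$\phi_v(t)=B^Te^{-A^Tt}v.$$
This is a trigonometric sum without a constant term. If $(A,B)$ is stabilizable and $v\ne0$, it is nonconstant by the Hautus test.

**Definition 2.** A schedule $\tau$ is *pathological* if $\phi_v$ is constant on $\tau$ for some nonzero $v\in\mathcal W$.

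This extends the classical pathological periods [14] of undamped modes to nonuniform sampling.

**Lemma 1.** *If $\tau$ is pathological, there is a state $x(t_0)$ from which no input held along $\tau$ gives $x(t_k)\to0$.*

*Proof.* Over one interval, $v^TAe^{-At}x(t)$ changes by $(\phi_v(t_k)-\phi_v(t_{k+1}))^Tu(t_k)=0$. The row $v^TAe^{-At}$ is nonzero and bounded. Choose $x(t_0)$ so that the conserved value is nonzero. ∎

### 2.3 Slowly Varying Signals

**Lemma 2.** *Let $\zeta$ be locally absolutely continuous on $\mathbb R$ with $\zeta(0)\ne0$, and put $\delta(t)=\int_{t-\ell}^t|\dot\zeta|$. Suppose that $4\gamma\ell<1$ and that, almost everywhere, $|\dot\zeta|\le\gamma|\zeta|$ for $t<0$ and $|\dot\zeta|\le\gamma(|\zeta|+\delta)$ for $t>0$. Then*
$$|\dot\zeta|\le2\gamma|\zeta|\ \text{ a.e.},\qquad \delta\le4\gamma\ell|\zeta|.$$

*Proof.* Suppose that the first conclusion holds on $(-\infty,t]$, as it does for $t\le0$. Grönwall's inequality gives $\zeta(t)\ne0$ and
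$$\delta(t)\le(e^{2\gamma\ell}-1)|\zeta(t)|\le4\gamma\ell|\zeta(t)|<|\zeta(t)|.$$
By continuity, $\delta<|\zeta|$ slightly beyond $t$, so the first conclusion extends beyond $t$. Hence both conclusions hold on $\mathbb R$. ∎

### 2.4 Bounds on Polynomials and Analytic Functions

**Theorem 1 (Remez; see [15]).** *Let $p$ be a real polynomial of degree at most $k$. If $|p|\le1$ on a subset of $[0,\kappa]$ of measure at least $\sigma>0$, then $|p|\le\exp\big(k\operatorname{arcosh}(2\kappa/\sigma-1)\big)$ on $[0,\kappa]$.*

**Theorem 2 (Cartwright; see [16, Chapter 2]).** *If $f(z)=\sum a_kz^k$ is holomorphic in the unit disc and takes no value more than $d$ times, then $|f(z)|\le C_d\max_{k\le d}|a_k|$ for $|z|\le1/2$.*

**Lemma 3.** *Let $q>0$, and let $S(h,\lambda)$ be Schur for $\lambda=q,2q,\dots,(n+1)q$. For complex $|\lambda|\le q$, the coefficients of the characteristic polynomials of $S(h,\lambda)$ and $F(h)$ differ by at most $C_n|\lambda|/q$.*

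*Proof.* Each coefficient is a polynomial in $\lambda/q$ of degree at most $n$. It is bounded by $2^n$ at the points $1,\dots,n+1$. Lagrange interpolation bounds its derivative on the unit disc. ∎

## 3 Problem Formulation

Consider $N$ copies of (1) with the control law
$$u_i(t)=K\sum_jw_{ij}(t)\Big(x_j([t]_{\tau_{ij}})-x_i([t]_{\tau_{ij}})\Big),\qquad t\ge0.\tag{2}$$
The weights are piecewise constant on $\mathbb R$. The agents move freely before the controller is switched on at $t=0$. Each relative state is measured at a single instant, and the controller uses no time stamps. Consensus means that $\operatorname{dis}(x(t))\to0$ for every $x(0)$.

**Definition 3.** Let $0<\lambda_2\le\lambda_N$, $T_c>0$ and $T_d\ge0$. A network of any size is *admissible* if it is undirected, all its schedules belong to $\mathcal T$,
$$\bar L(t)\preceq\lambda_NI,\qquad\int_t^{t+T_c}\bar L(s)\,ds\succeq\lambda_2T_cI\qquad\text{for all }t,\tag{3}$$
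and one of the following holds.

- *Link clocks:* $\tau_{ij}=\tau_{ji}$, and successive jumps of each weight $w_{ij}$ are at least $T_d$ apart.
- *Agent clocks:* $\tau_{ij}=\tau_i$ for all $j$, and the weights are constant.

With link clocks, different links may switch at unrelated times, and the graph may be disconnected at every instant.

Both models reduce to
$$\dot\xi=(I\otimes A)\xi+(I\otimes B)\bar u,\qquad \bar u(t)=-\sum_\alpha w_\alpha(t)(d_\alpha d_\alpha^T\otimes K)\,\xi([t]_{\tau_\alpha}),\tag{4}$$
where $\sum_\alpha w_\alpha d_\alpha d_\alpha^T=\bar L$.

For link clocks, take $\xi=(\bar M^T\otimes I)x$, $\alpha=\{i,j\}$, $w_\alpha=w_{ij}$ and $d_\alpha=\bar M^T(e_i-e_j)$, where $e_i$ is the $i$th unit vector.

For agent clocks, put $R=\bar L^{1/2}\bar M^T$, so that $R^TR=L$ and $RR^T=\bar L$. Take $\xi=(R\otimes I)x$, $\alpha=i$, $w_\alpha=1$ and $d_\alpha=Re_i$. Then (4) follows from $Re_ie_i^TL=d_id_i^TR$. In this case $\lambda_2\operatorname{dis}(x)^2\le|\xi|^2\le\lambda_N\operatorname{dis}(x)^2$.

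Exponential instability restricts the eigenvalue range. This is well known for periodic sampling [17]. We need it for arbitrary schedules.

**Lemma 4.** *Let $\tau$ satisfy $t_0=0$ and $\limsup t_k/k>0$. Suppose that for every $\kappa>2$ there is a gain such that*
$$\Phi_k(\lambda):=S(h_{k-1},\lambda)\cdots S(h_0,\lambda)\to0\qquad\text{for all }\lambda\in[1,\kappa].$$
*Then $A$ is at most critically unstable.*

*Proof.* For some $M$, the set of $\lambda\in[1,\kappa]$ with $\sup_k|\Phi_k(\lambda)|\le M$ has measure at least $\kappa-2$. The entries of $\Phi_k$ are polynomials of degree at most $k$. Theorem 1 gives
$$|e^{At_k}|=|\Phi_k(0)|\le nM\exp\Big(k\operatorname{arcosh}\frac{\kappa+2}{\kappa-2}\Big).$$
An eigenvalue with real part $a>0$ would therefore satisfy $a\limsup t_k/k\le\operatorname{arcosh}\frac{\kappa+2}{\kappa-2}$. This fails for large $\kappa$. ∎

We next choose coordinates for a stabilizable, at most critically unstable agent. Split $A$ into a Hurwitz block and a block with imaginary spectrum, and let $K$ vanish on the Hurwitz block. If $\bar u$ decays exponentially, so does the Hurwitz part of $\xi$, with constants independent of $N$. For the design we may therefore assume that all eigenvalues of $A$ are imaginary.

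In real Jordan coordinates, $A=J+Z$, where $J$ is skew-symmetric, $Z$ is the block upper shift, and $JZ=ZJ$. Let $E$ select the last coordinate of each Jordan block, or the last pair for a block with nonreal eigenvalues. On a chain of length $r$, let $D_\epsilon$ multiply the successive coordinates, or pairs, by $\epsilon^{r-1},\dots,\epsilon,1$. Put $J_0=EJE^T$ and $B_0=EB$. Then
$$EA=EJ=J_0E,\qquad D_\epsilon AD_\epsilon^{-1}=J+\epsilon Z,\qquad D_\epsilon B=E^TB_0+O(\epsilon).\tag{5}$$

By the Hautus test, $(J_0,B_0)$ and $(Z,E^T)$ are controllable. Let $P\succ0$ be the unique positive definite solution of
$$Z^TP+PZ=PE^TEP-I.\tag{6}$$
The orthogonal matrices $e^{Jt}$ commute with $Z$, $Z^T$ and $E^TE$. By uniqueness, they also commute with $P$.

## 4 Main Results

### 4.1 Undirected Topologies

In the next two lemmas, $(A,B)$ is stabilizable and in the form above, and $\mathcal T$ contains no pathological schedule. The constants $c$ and $C$ depend only on $(A,B,\mathcal T)$.

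Let $\Pi_0$ be the orthogonal projection onto $\ker J_0$. We use
$$K_0=\rho B_0^T\big(\beta\Pi_0+\eta(I-\Pi_0)-J_0^+\big),\qquad \Gamma_\tau(t)=e^{-J_0t}B_0K_0e^{J_0[t]_\tau}.\tag{7}$$

**Lemma 5.** *There are $\eta,\beta,\rho,\theta>0$ such that*
$$\int_{\mathcal I}a^T\Gamma_\tau(t)a\,dt\ge(|\mathcal I|-\theta)|a|^2\tag{8}$$
*for every $\tau\in\mathcal T$, every bounded interval $\mathcal I$ and every vector $a$. If $J_0=0$, one may instead take $K_0=B_0^+$ and $\theta=0$.*

*Proof.* If $J_0=0$, then $B_0$ has full row rank. Both assertions follow, and $K_0=B_0^+$ gives $\Gamma_\tau=I$. Assume now that $J_0\ne0$. Put
$$a_1=(I-\Pi_0)a,\qquad b=B_0^T\Pi_0a,\qquad\phi(t)=B_0^Te^{J_0t}J_0^+a_1.$$
Then $\phi=\phi_v$ for $v=E^TJ_0^+a_1\in\mathcal W$. The function $\phi$ and its first two derivatives are bounded by $C|a_1|$. Controllability gives $|b|\ge c|\Pi_0a|$. With $g=\eta\dot\phi-\phi$,
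$$\rho^{-1}a^T\Gamma_\tau(t)a=(b+\dot\phi(t))^T\big(\beta b+g([t]_\tau)\big).\tag{9}$$

*Step 1: a uniform lower bound on the increments.* Put $\Delta_k=\phi(t_{k+1})-\phi(t_k)$ and
$$\Sigma(\mathcal I)=\sum_{[t_k,t_{k+1}]\subset\mathcal I}\frac{|\Delta_k|^2}{h_k}.$$
We claim that some integer $q\ge1$ satisfies $\Sigma([s-q,s+q])\ge|a_1|^2/q$ for all $\tau\in\mathcal T$, all $s\in\tau$ and all $a_1$.

Suppose not. A time translation replaces $a_1$ by $e^{J_0s}a_1$, which has the same norm. So there are schedules $\tau_q\ni0$ and unit vectors $a_{1,q}$ with $\Sigma([-q,q])<1/q$. By the Cauchy–Schwarz inequality, the corresponding functions satisfy
$$|\phi_q(t)-\phi_q(0)|^2\le|t|/q\qquad\text{for }t\in\tau_q\cap[-q,q].$$
The functions $\operatorname{dist}(\cdot,\tau_q)$ are 1-Lipschitz and bounded by $\bar h/2$. Along a subsequence, they converge locally uniformly to the distance from a closed set $\tau$, and $a_{1,q}$ converges to a unit vector.

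The limit function $\phi$ is constant on $\tau$. It is analytic and nonconstant, so $\tau$ has no finite accumulation point. Also, $\tau$ meets every closed interval of length $\bar h$. Thus $\tau$ is a pathological schedule, and it belongs to $\mathcal T$ by Definition 1. This contradiction proves the claim.

Every closed interval of length $2q+\bar h$ contains a window $[s-q,s+q]$ with $s\in\tau$. Hence
$$\Sigma(\mathcal I)\ge(c|\mathcal I|-C)|a_1|^2.\tag{10}$$

*Step 2: the oscillatory part.* Put $r_k=\dot\phi(t_k)-\Delta_k/h_k$, so that $|r_k|\le Ch_k|a_1|$. On one sampling interval,
$$\int_{t_k}^{t_{k+1}}\dot\phi(t)^Tg(t_k)\,dt=\eta\frac{|\Delta_k|^2}{h_k}+\frac12|\Delta_k+\eta r_k|^2-\frac{\eta^2}2|r_k|^2-\frac12\Big[|\phi|^2\Big]_{t_k}^{t_{k+1}}.\tag{11}$$
Indeed, both sides equal $\Delta_k^T(\eta\dot\phi(t_k)-\phi(t_k))$.

Sum (11) over the sampling intervals contained in $\mathcal I$. The last term telescopes, and $\sum|r_k|^2\le C|\mathcal I||a_1|^2$. The rest of $\mathcal I$ has length at most $2\bar h$. For $0<\eta\le1$, (10) therefore gives
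$$\int_{\mathcal I}\dot\phi(t)^Tg([t]_\tau)\,dt\ge\big((c\eta-C\eta^2)|\mathcal I|-C\big)|a_1|^2,$$
with constants independent of $\eta$. Fix $\eta$ so that $c_1:=c\eta-C\eta^2>0$.

*Step 3: the zero frequency.* Since $|\int_{\mathcal I}\dot\phi|\le C|a_1|$, the integral of (9) is at least
$$|\mathcal I|\big(\beta|b|^2-C|b||a_1|+c_1|a_1|^2\big)-C(1+\beta)|a|^2.$$
For large $\beta$, the first bracket is at least $c_2|a|^2$ with $c_2>0$. Take $\rho=1/c_2$ and $\theta=\rho C(1+\beta)$. ∎

We now use this inequality on each term of (4) separately, so that the clocks need not be related.

**Lemma 6.** *There is $\nu_0>0$, depending only on $(A,B,\mathcal T)$, with the following property. Let*
$$0<\mu\le\frac{\nu_0}{1+T_c},\qquad\epsilon=\frac{\mu\lambda_2}{16\lambda_N},\qquad K=\frac\mu{\lambda_N}K_0EPD_\epsilon.\tag{12}$$
*On every admissible network with $T_d=2\theta$, the variable $\zeta=(I\otimes e^{-Jt}D_\epsilon)\xi$ satisfies*
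$$|\zeta(t)|+|\bar u(t)|\le Ce^{-c\epsilon t}|\zeta(0)|,\qquad t\ge0.$$

*Proof.* Divide the weights in (4) by $\lambda_N$ and multiply $K$ by $\lambda_N$. We may thus assume $\lambda_N=1$. We also assume $\zeta(0)\ne0$, since otherwise the solution is zero. Put
$$\nu=\mu(1+T_c),\qquad \ell=\bar h+4\theta,\qquad\delta(t)=\int_{t-\ell}^t|\dot\zeta|,$$
$$y=(I\otimes EP)\zeta,\qquad y_\alpha=(d_\alpha^T\otimes I)y,\qquad p^2=\sum_\alpha w_\alpha|y_\alpha|^2=y^T(\bar L\otimes I)y.$$
Since $EPe^{Jt}=e^{J_0t}EP$, for $t\ge0$ we have
$$\dot\zeta=\epsilon(I\otimes Z)\zeta+(I\otimes e^{-Jt}D_\epsilon B)\bar u,\qquad \bar u=-\mu\sum_\alpha w_\alpha d_\alpha\otimes K_0e^{J_0[t]_{\tau_\alpha}}y_\alpha([t]_{\tau_\alpha}).\tag{13}$$
For $t<0$, the first equation holds with $\bar u=0$.

*Step 1: slow variation.* Since $\bar L(t)\preceq I$, all vectors $z$ and $z_\alpha$ satisfy
$$\sum_\alpha w_\alpha|(d_\alpha^T\otimes I)z|^2\le|z|^2,\qquad\Big|\sum_\alpha w_\alpha d_\alpha\otimes z_\alpha\Big|^2\le\sum_\alpha w_\alpha|z_\alpha|^2.$$
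For arbitrary times $r_\alpha\in[t-\ell,t]$, Minkowski's inequality gives
$$\Big(\sum_\alpha w_\alpha(t)|y_\alpha(t)-y_\alpha(r_\alpha)|^2\Big)^{1/2}\le\int_{t-\ell}^t|\dot y|\le C\delta(t).\tag{14}$$
Consequently,
$$p\le C|\zeta|,\qquad|\bar u|\le C\mu(p+\delta),\qquad|\dot\zeta|\le C(\epsilon|\zeta|+\mu p+\mu\delta).\tag{15}$$
For small $\nu_0$, Lemma 2 applies. It shows that $|\dot\zeta|$, $\delta$ and $|\bar u|$ are at most $C\mu|\zeta|$. In particular, we may assume that $|\zeta|$ changes by at most a factor of two over any interval of length $\ell+T_c$.

Fix $0\le s<t$. Write $\|\cdot\|$ for the $L^2(s,t)$ norm, and put $X=|\zeta(s)|^2+|\zeta(t)|^2$. The Cauchy–Schwarz inequality gives
$$\|\delta\|^2\le\ell^2\int_{s-\ell}^t|\dot\zeta|^2\le\ell^2\|\dot\zeta\|^2+C\mu^2X.$$
Insert this into the last bound of (15) and absorb the small multiple of $\|\dot\zeta\|^2$. This yields
$$Y:=\|\dot\zeta\|^2+\|\delta\|^2\le C\big(\epsilon^2\|\zeta\|^2+\mu^2\|p\|^2+\mu^2X\big).\tag{16}$$

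*Step 2: dissipation.* Define
$$f(r)=\sum_\alpha w_\alpha(r)\,y_\alpha(r)^T\Gamma_{\tau_\alpha}(r)\,y_\alpha([r]_{\tau_\alpha}).$$
If $\theta>0$, divide each interval on which $w_\alpha$ is constant into pieces with lengths in $[2\theta,4\theta]$. On each piece, let $\hat y_\alpha$ be the value of $y_\alpha$ at its left endpoint. If $\theta=0$, then $\Gamma_{\tau_\alpha}=I$, and we put $\hat y_\alpha=y_\alpha$. In both cases, (14) gives
$$f-\tfrac12p^2\ge\sum_\alpha w_\alpha\hat y_\alpha^T\big(\Gamma_{\tau_\alpha}-\tfrac12I\big)\hat y_\alpha-C\delta(p+\delta).$$

For $\theta=0$ the sum is nonnegative. For $\theta>0$, each summand has nonnegative integral over each of its pieces, by (8). Pieces not contained in $[s,t]$ meet it only within distance $4\theta$ of an endpoint. At such times,
$$\sum_\alpha w_\alpha|\hat y_\alpha|^2\le C(p+\delta)^2\le CX.$$
Integration and Young's inequality now give
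$$\int_s^tf\ge\tfrac14\|p\|^2-CY-CX.\tag{17}$$

*Step 3: joint connectivity.* On a window $\mathcal I=[r,r+T_c]$, we have $|y-y(r)|^2\le T_c\int_{\mathcal I}|\dot y|^2$. By (3) and $\lambda_2\le1$,
$$\lambda_2\int_{\mathcal I}|y|^2\le2\int_{\mathcal I}y(r)^T(\bar L\otimes I)y(r)+2T_c^2\int_{\mathcal I}|\dot y|^2\le4\int_{\mathcal I}p^2+6T_c^2\int_{\mathcal I}|\dot y|^2.$$
Divide $[s,t]$ into such windows and one shorter final interval. The final interval contributes at most $CT_cX$. Hence
$$\lambda_2\|y\|^2\le4\|p\|^2+CT_c^2Y+CT_cX.\tag{18}$$

*Step 4: decay.* Let $V=\zeta^T(I\otimes P)\zeta$. Equations (5), (6) and (13) give
$$\dot V\le\epsilon|y|^2-\epsilon|\zeta|^2-2\mu f+C\epsilon\mu|\zeta|^2.$$
Integrate, and use (17), (18) and $\epsilon=\mu\lambda_2/16$:
$$V(t)-V(s)\le-(1-C\mu)\epsilon\|\zeta\|^2-\tfrac\mu4\|p\|^2+C\mu(1+T_c)^2Y+C\nu X.$$
By (16) and $\epsilon\le\mu$, the term containing $Y$ is at most $C\nu^2(\epsilon\|\zeta\|^2+\mu\|p\|^2+\mu X)$. Since $P\succ0$, a sufficiently small $\nu_0$ gives
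$$|\zeta(t)|^2+\epsilon\int_s^t|\zeta|^2\le C_1|\zeta(s)|^2\qquad(0\le s<t).$$
In particular, $|\zeta(t)|^2\le C_1|\zeta(r)|^2$ for all $r\in[s,t]$. Integrating over $r$ gives $\epsilon(t-s)|\zeta(t)|^2\le C_1^2|\zeta(s)|^2$. Thus $|\zeta|$ is at least halved over every interval of length $4C_1^2/\epsilon$. The bound on $\bar u$ follows from Step 1. ∎

These lemmas lead to the following characterization.

**Theorem 3.** *For every pair $(A,B)$ and every sampling class $\mathcal T$, the following are equivalent.*

**(a)** *$(A,B)$ is stabilizable, $A$ is at most critically unstable, and $\mathcal T$ contains no pathological schedule.*

**(b)** *$A$ is at most critically unstable. For each $\tau\in\mathcal T$ and each $x(t_0)$, some input held along $\tau$ gives $x(t_k)\to0$ in (1). This input may depend on the entire schedule.*

**(c)** *For all $0<\lambda_2\le\lambda_N$, there is a gain for which (2) achieves consensus on every fixed undirected graph with $\lambda_2I\preceq\bar L\preceq\lambda_NI$, under every common schedule from $\mathcal T$.*

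**(d)** *There are $c>0$ and $T_d\ge0$, depending only on $(A,B,\mathcal T)$, with the following property. For all $0<\lambda_2\le\lambda_N$ and $T_c>0$, there are a gain $K$ and a constant $M$ such that every admissible network satisfies*
$$\operatorname{dis}(x(t))\le M\exp\Big(-\frac{c\,\lambda_2\,t}{\lambda_N(1+T_c)}\Big)\operatorname{dis}(x(0)),\qquad t\ge0.\tag{19}$$

*If $A$ has no nonzero imaginary eigenvalue, one can take $T_d=0$ in (d).*

*Proof.* Assume (a). For the block with imaginary spectrum, $|\zeta|\le|\xi|\le\epsilon^{1-n}|\zeta|$. Lemma 6 and the reductions of Section 3 give (d) with $T_d=2\theta$, after decreasing $c$ to account for the Hurwitz block.

Condition (c) is a special case of (d).

Assume (c). Two agents joined by a link of weight $\lambda/2$ have a difference that obeys (1) with $u=-\lambda Kx([t]_\tau)$. After translating $\tau$ so that $t_0=0$, this supplies the inputs required in (b). Lemma 4 gives the condition on $A$.

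Finally, assume (b). An uncontrollable mode with nonnegative real part cannot be driven to zero, so $(A,B)$ is stabilizable. Lemma 1 excludes pathological schedules. ∎

Suppose that $A$ has an imaginary eigenvalue and $\mathcal T$ contains a schedule with constant interval. Then no constant gain improves the order $\lambda_2/\lambda_N$ in (19) as this ratio tends to zero, by the next result.

**Corollary 1 (of Lemma 3).** *Let $A$ have an imaginary eigenvalue, and let $h>0$. If $S(h,\lambda)$ is Schur for all $\lambda\in[\lambda_2,\lambda_N]$, then $S(h,\lambda_2)$ has spectral radius at least $1-C\lambda_2/\lambda_N$. The constant depends only on $A$ and $h$.*

*Proof.* It suffices to treat small $\lambda_2/\lambda_N$. Apply Lemma 3 with $q=\lambda_N/(n+1)$. Let $z_0$ be an eigenvalue of $F(h)$ with $|z_0|=1$. The mean of the characteristic roots near $z_0$ is a holomorphic function of the coefficients. For $S(h,\lambda_2)$, this mean is therefore within $C\lambda_2/\lambda_N$ of $z_0$. ∎

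### 4.2 Exact Bounds on the Sampling Intervals

Call a class *feasible* if it satisfies the conditions of Theorem 3. Let $\omega$ be the largest modulus of an imaginary eigenvalue of $A$, with $\omega=0$ if there is none. Part 2 below rests on counting zeros, a method also used for observability under irregular sampling [18].

**Theorem 4.** *Let $(A,B)$ be stabilizable and at most critically unstable.*

1. *If $\omega=0$, every sampling class is feasible.*
2. *If $\omega h_a<\pi$, then $\mathcal T((0,h_a])$ and every average-rate class with parameter $h_a$ are feasible.*
3. *If $m=1$, then $\mathcal T((0,\bar h])$ is feasible if and only if $\omega\bar h<\pi$.*
4. *Suppose that the nonzero imaginary eigenvalues $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_d$ have geometric multiplicity one and that the $\omega_j$ are rationally independent. Suppose also that $B^T$ maps the corresponding $2d$ eigenvectors of $A^T$ to pairwise linearly independent vectors. Then $\mathcal T(H)$ is feasible if and only if $H$ contains no integer multiple of any $2\pi/\omega_j$. In particular, $\mathcal T((0,\bar h])$ is feasible if and only if $\omega\bar h<2\pi$.*

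*Proof.* Part 1 holds because $\mathcal W=\{0\}$. Assume from now on that $\omega>0$.

For part 2, suppose that one of these classes contains a pathological schedule. A nonzero component $g$ of $\phi_v-\phi_v(t_0)$ is entire, vanishes on the schedule, and satisfies $|g(z)|\le Ce^{\omega|\operatorname{Im}z|}$. Its number of zeros in $|z|\le r$ is $n_g(r)\ge2r/h_a-O(1)$. Jensen's formula gives
$$\frac{2R}{h_a}-O(\log R)\le\int_1^R\frac{n_g(r)}r\,dr\le\frac{2\omega R}\pi+O(1).$$
Letting $R\to\infty$ yields $\omega h_a\ge\pi$, a contradiction.

For part 3, the phase of an eigenvector can be chosen so that $\phi_v$ is a multiple of $\sin\omega t$. The schedule $(\pi/\omega)\mathbb Z$ is then pathological. Part 2 gives the converse.

For part 4, a constant interval equal to a multiple of $2\pi/\omega_j$ is pathological. Conversely, let $\phi_v$ be constant on $\tau\in\mathcal T(H)$. After omitting zero terms and relabeling,
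$$\phi_v(t)=\sum_{j=1}^r\gamma_j(\omega_jt),\qquad\gamma_j(\vartheta)=\operatorname{Re}(e^{\mathrm i\vartheta}b_j),$$
where the vectors $b_j,\bar b_j$ are pairwise linearly independent. Each $\gamma_j$ traces a nondegenerate ellipse centered at zero, once per period. If $r=1$, every $h_k$ is thus a multiple of $2\pi/\omega_1$, as required.

Suppose that $r\ge2$. Let $\Theta$ be the subset of the $r$-torus on which $\sum_j\gamma_j(\vartheta_j)=\phi_v(t_0)$. The compact set
$$\Theta'=\Theta+[0,\bar h](\omega_1,\dots,\omega_r)$$
contains the dense line $\mathbb R(\omega_1,\dots,\omega_r)$. It is therefore the whole torus.

The ellipses traced by $\gamma_1$ and $-\gamma_2$ are not translates of each other. Otherwise they would coincide, and their parametrizations would differ by a rotation or reflection of the circle. This would make $b_2$ a multiple of $b_1$ or $\bar b_1$.

Hence, for fixed $\vartheta_3,\dots,\vartheta_r$, at most four pairs $(\vartheta_1,\vartheta_2)$ give a point of $\Theta$. The real algebraic set $\Theta$ thus has dimension at most $r-2$. Then $\Theta'$ has measure zero, a contradiction. ∎

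### 4.3 Directed Topologies

Directed graphs have complex Laplacian eigenvalues. Their phases, together with the unknown phase lag of the hold, exclude undamped oscillations for every $\bar h$ if all graphs are to be handled.

**Theorem 5.** *Let $(A,B)$ be stabilizable and let $\bar h>0$. The following are equivalent.*

**(a)** *$A$ has no nonzero eigenvalue with nonnegative real part.*

**(b)** *For every $N$ and all $\bar w,w_0,T_c>0$, one gain gives uniform exponential consensus for all schedules $\tau_{ij}\in\mathcal T((0,\bar h])$ and all weights $w_{ij}(t)\in[0,\bar w]$ with the following property: for each $t$, the edges with $\int_t^{t+T_c}w_{ij}\ge w_0$ contain a spanning tree. Neither the weights nor the schedules need be symmetric.*

**(c)** *For every fixed directed graph with a spanning tree, some gain gives consensus under synchronous periodic sampling for all periods $h\in(0,\bar h]$.*

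*Proof.* Clearly (b) implies (c).

*(a) implies (b).* Constants may now also depend on $N,\bar w,w_0,T_c$. We first recall a standard argument for single integrators [19], keeping track of a gain $0<\mu\le1$.

Over $\lceil1/\mu\rceil$ consecutive windows of length $T_c$, the transition matrix of $\dot z=-\mu L(t)z$ is stochastic. Entrywise, it is at least $e^{-2N\bar wT_c}(I+\mu\int W)$. One of the $N^{N-1}$ rooted trees occurs in a fraction at least $N^{1-N}$ of these windows. The entries on this tree and on the diagonal are therefore at least some $c>0$, independent of $\mu$.

Among $N^2$ successive such matrices, at least $N$ have the same root. Each of them enlarges the set reached from that root until it contains all nodes. The product thus has a column bounded below by $c^{N^2}$, and it contracts $\max z_i-\min z_i$ by a fixed factor.

It follows that the transition matrix $\Phi$ of $\dot z=-\mu\bar L(t)z$ satisfies $|\Phi(r,t)|\le Ce^{-c\mu(r-t)}$ for $r\ge t$. Put
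$$Q(t)=\mu\int_t^\infty\Phi(r,t)^T\Phi(r,t)\,dr.$$
Since $\bar L$ is bounded, $cI\preceq Q\preceq CI$. Also, $\dot Q=\mu(\bar L^TQ+Q\bar L-I)$.

Remove the Hurwitz block as in Section 3, so that $J=0$. Choose
$$U=(EPE^T)^{-1}EP,\qquad\epsilon=\mu^{3/2},\qquad K=\mu B_0^+UD_\epsilon,\tag{20}$$
and put $\zeta=(\bar M^T\otimes D_\epsilon)x$. Each $D_\epsilon(x_j-x_i)$ is a fixed linear function of $\zeta$. Hence $|\dot\zeta|\le C\mu(|\zeta|+\delta)$, where $\delta(t)=\int_{t-\bar h}^t|\dot\zeta|$. For small $\mu$, Lemma 2 gives $\delta\le C\mu|\zeta|$. Replacing the samples by current values and using (5), we obtain
$$\dot\zeta=\epsilon(I\otimes Z)\zeta-\mu(\bar L\otimes E^TU)\zeta+O(\mu^2|\zeta|).$$

Let $y=(I\otimes U)\zeta$ and $\chi=\zeta-(I\otimes E^T)y$. Since $UE^T=I$,
$$\dot y=-\mu(\bar L\otimes I)y+O(\epsilon|\zeta|).$$
Moreover, $(I\otimes EP)\chi=0$, so (6) gives $2\chi^T(I\otimes PZ)\chi=-|\chi|^2$. The function $V=y^T(Q\otimes I)y+\chi^T(I\otimes P)\chi$ therefore satisfies
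$$\dot V\le-\mu|y|^2-\epsilon|\chi|^2+C\epsilon|y|(|y|+|\chi|)+C\mu^2(|y|^2+|\chi|^2).$$
For small $\mu$, this is at most $-\frac\epsilon2(|y|^2+|\chi|^2)$. This proves (b).

*(c) implies (a).* Consider a directed cycle of $k$ nodes with weight $w\ge0$, whose nodes also listen to a root with weight $w'>0$. Its Laplacian has the eigenvalues $w'+w(1-e^{\pm2\pi\mathrm i/k})$. Every point of the open right half plane has this form. Attaching several cycles to one root realizes any finite set of such points.

Choose increasing finite sets $\Lambda_q$ in that half plane, with dense union, such that $q,2q,\dots,(n+1)q\in\Lambda_q$. By (c), there are gains $K_q$ for which
$$S_q(h,\lambda)=F(h)-\lambda G(h)K_q$$
is Schur for all $\lambda\in\Lambda_q$ and $h\in(0,\bar h]$. By Lemma 3, its characteristic polynomial converges to that of $F(h)$, locally uniformly in $\lambda\in\mathbb C$. Taking $\lambda=1$ shows that $A$ is at most critically unstable.

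Suppose that $\mathrm i\omega_1\ne0$ is an imaginary eigenvalue, with multiplicity $r$ and spectral projection $\Pi$. Choose $h_0\le\bar h$ so that distinct eigenvalues of $A$ have distinct exponentials $e^{sh}$ for all $h\in(0,h_0]$. Fix such an $h$.

For $\lambda$ in any fixed disc and $q$ large, exactly $r$ eigenvalues of $S_q(h,\lambda)$ lie near $e^{\mathrm i\omega_1h}$. Write their product as $e^{\mathrm ir\omega_1h}(1-\psi_q(\lambda))$. Then $\psi_q$ is holomorphic, $\psi_q(0)=0$, and $\operatorname{Re}\psi_q>0$ at the points of $\Lambda_q$ in its domain. First-order perturbation of the determinant on this spectral subspace gives
$$\psi_q'(0)=\operatorname{tr}\big(\Pi F(h)^{-1}G(h)K_q\big)=\int_0^he^{-\mathrm i\omega_1s}p_q(s)\,ds.\tag{21}$$
Here $p_q(s)=e^{\mathrm i\omega_1s}\operatorname{tr}(\Pi e^{-As}BK_q)$ is a polynomial of degree less than $r$, and it does not depend on $h$.

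The product of these eigenvalues is an eigenvalue of the $r$th exterior power of $S_q$. So the solutions of $\psi_q(\lambda)=z$ are roots of a polynomial of degree at most $d=r\binom nr$. This polynomial is nonzero for all but finitely many $z$. Since $\psi_q$ is nonconstant, it takes no value more than $d$ times: an excess at one value would persist at nearby values.

Let $m_q>0$ be the largest modulus of the Taylor coefficients of $\psi_q$ up to order $d$. For each $R\ge1$ and all large $q$, Theorem 2 gives $|\psi_q/m_q|\le C_dR^d$ on $|\lambda|\le R/2$. By the theorems of Montel and Liouville, every subsequence of $\psi_q/m_q$ has a further subsequence converging locally uniformly to a nonzero polynomial $\psi$.

This polynomial vanishes at zero and has nonnegative real part on the right half plane. Its behavior at infinity forces degree one and a positive leading coefficient. The normalization gives $\psi(\lambda)=\lambda$. Thus $\psi_q'(0)/m_q\to1$. In particular, (21) is nonzero for large $q$, and its argument tends to zero.

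Pass to a subsequence along which $p_q$, divided by its coefficient norm, converges to a polynomial $p\ne0$. Then $\int_0^he^{-\mathrm i\omega_1s}p(s)\,ds$ is real for every $h\in(0,h_0]$. Differentiation shows that $e^{-\mathrm i\omega_1s}p(s)$ is real on an interval. Hence $e^{2\mathrm i\omega_1s}$ is a rational function of $s$, which is impossible. ∎

## 5 Numerical Examples

The design for undirected graphs is summarized below. The examples are calculated in closed form.

**Algorithm 1.** Gain design for a feasible class.

1. Remove the Hurwitz block, and form $J$, $Z$, $E$ and $D_\epsilon$.
2. Solve (6) for $P$.
3. Choose $K_0$ as in Lemma 5, taking first $\eta$ small and then $\beta$ large.
4. Choose $\mu$ small, and compute $K$ from (12).

**Example 1.** For double integrators, $K_0=1$, $EP=[\,1\ \ \sqrt3\,]$ and $D_\epsilon=\operatorname{diag}(\epsilon,1)$. Formulas (12) and (20) give, respectively,
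$$K=\frac{\mu}{\lambda_N}\begin{bmatrix}\dfrac{\mu\lambda_2}{16\lambda_N}&\sqrt3\end{bmatrix},\qquad K=\begin{bmatrix}\mu^{5/2}/\sqrt3&\mu\end{bmatrix}.$$
For any $\bar h$ and sufficiently small $\mu$, the first gain covers all admissible networks without a dwell time, including those of [1]. The second covers the directed networks of Theorem 5(b).

**Example 2.** Consider the harmonic oscillator
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$
with intervals in $(0,\bar h]$, where $\bar h<\pi$. For a unit vector $a$, the function $\phi$ of Lemma 5 is a unit sinusoid. Let $\Delta_k'$ be the increment of $\dot\phi$. Then
$$2\Delta_k\dot\phi(t_k)=\sin h_k-\Delta_k\Delta_k'+[\phi\dot\phi]_{t_k}^{t_{k+1}}.$$
Up to telescoping terms, (11) therefore equals
$$\tfrac12\big(\eta\sin h_k+\Delta_k^2-\eta\Delta_k\Delta_k'\big)\ge\tfrac12\eta\sin h_k-\tfrac12\eta^2\sin^2(h_k/2).$$
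For $\eta=\cot(\bar h/2)$, this is at least $\frac14\eta\sin h_k\ge ch_k$. Thus, for $\bar h=3$, every sufficiently small positive multiple of
$$[\,-1\ \ \cot1.5\,]\approx[\,-1\ \ 0.0709\,]$$
is a valid gain.

The usual velocity coupling $K=[\,0\ \ \mu\,]$ fails in this class. Let the intervals alternate between $3$ and $\pi-3-\mu\lambda$, and put $s_3=\sin3$ and $c_3=\cos3$. The two-step matrix is
$$-I+\mu\lambda\begin{bmatrix}s_3(1+c_3)&-c_3^2\\-c_3^2&s_3(1-c_3)\end{bmatrix}+O(\mu^2).$$
The symmetric matrix has eigenvalues $s_3\pm c_3$. The spectral radius is therefore $1+(|c_3|-s_3)\mu\lambda+O(\mu^2)$, with $|c_3|-s_3\approx0.849$. This loop is unstable for all small $\mu>0$.

**Example 3.** For the same oscillator, a schedule is pathological exactly when it occupies at most two residues modulo $2\pi$. In such a schedule, two of any three consecutive points share a residue. Conversely, alternating two intervals whose sum lies in $2\pi\mathbb Z$ produces such a schedule. Hence
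$$\mathcal T(H)\text{ is feasible}\iff(H+H)\cap2\pi\mathbb Z=\emptyset.$$
The set $H=[31.5,34.5]$ is feasible, although every interval exceeds five oscillation periods. The set $H=\{\pi/2,3\pi/2\}$ is infeasible, although each of its two intervals is feasible alone.

This oscillator also shows that the dwell time in Theorem 3(d) cannot be omitted. Sample two agents with period $h=2\pi/k$, where $k\ge3$, and activate their link for one interval in every $k$. The transition matrix over time $2\pi$ is $I-\lambda F(h)^{-1}G(h)K$. It has the eigenvalue 1 for every gain, because $G(h)K$ has rank at most one.

## 6 Conclusion

For stabilizable, at most critically unstable agents on undirected graphs, pathological schedules are the only obstruction that a sampling class presents to constant-gain consensus. When there are none, one gain works for all network sizes within a prescribed eigenvalue range. It allows agent clocks on fixed graphs, and link clocks on jointly connected graphs with a dwell time. Requiring a gain for every directed graph with a spanning tree, under all intervals up to a given bound, leaves exactly the stabilizable agents whose nonzero modes are stable.

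The gains have explicit forms, but the general bounds on their parameters and on the dwell time come from a compactness argument. Sharp values for these constants remain to be found. Another open case is output feedback.
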